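# Robust Federated Q-Learning with Few Buckets: An Exponential Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $M$ agents each draw $T$ samples per state-action pair of a common Markov decision process with discount factor $\gamma$, and $f=\varepsilon M$ of them are adversarial. The algorithm of Maity and Mitra uses the agents only through about $8f$ bucket averages, and its corruption term is of order $\sqrt{\varepsilon/T}$. A server that examines every agent can achieve $\varepsilon/\sqrt T$. We determine what lies between. With $P>2f$ fixed buckets and large enough $T$, the optimal error is, up to logarithmic factors,
$$\frac{1}{(1-\gamma)^{3/2}\sqrt T}\left(\frac1{\sqrt M}+\varepsilon+\sqrt\varepsilon\,e^{-\Theta(P/f)}\right).$$
The lower bound allows overlapping buckets, arbitrary nonlinear reports, and unlimited rounds and bits. Thus $\sqrt\varepsilon$ cannot be improved with $O(f)$ buckets, while a logarithmic factor more brings it down to $\varepsilon$. A second tight lower bound shows that, for epoch-based protocols under adaptive corruption, any such improvement requires revealing more about individual agents.

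## I. Introduction

Maity and Mitra [1] showed that federated Q-learning can benefit from collaboration despite adversarial agents. Their algorithm, `Robust Fed-Q`, splits the agents into buckets and takes the median of the bucket averages. Its corruption term scales as $\sqrt\varepsilon$. Their subsequent paper [2] obtains the optimal scaling $\varepsilon$ by trimming individual messages.

That improvement gives something up. Median-of-means never needs an individual message, so it can run over secure aggregation or over a small number of shared channels. In such systems each bucket costs a separate aggregation group or channel, and one bad member can falsify the whole sum.

**The Setting.** We keep the sampling model of [1] and let the server hear the agents through $P$ buckets. The buckets may overlap and may report arbitrary functions of their members' data. We ask:

*Can a better use of the same number of buckets beat $\sqrt\varepsilon$? How many buckets does it take to reach $\varepsilon$?*

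• **Lower Bounds.** Our main result, Theorem 1, gives an attack on every arrangement of $P$ buckets. It forces a corruption term of $\tilde\Omega(\sqrt\varepsilon\,e^{-3P/f})$. The adversary chooses its agents before any data are drawn and never sees future samples. Theorem 3 adds a lower bound of $\varepsilon\sqrt{M/J}$ for epoch-based protocols that leak $J$ nats about the agents' samples.

• **Matching Construction.** Theorem 2 matches both bounds, up to logarithms and the constant in the exponent. For $T\ge\tilde\Omega((1-\gamma)^{-2})$, it also improves the factor $(1-\gamma)^{-5/2}$ of [1] to the optimal $(1-\gamma)^{-3/2}$.

**Related Work.**

• **Robust Distributed Learning.** The rate $\varepsilon/\sqrt T$ appears in [2]–[4]. The lower bounds in [2], [3] let the server see every agent, so they cannot show any cost of bucketing. We use the standard contamination argument [5] for this term and for disjoint buckets.

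• **Buckets and Group Testing.** The tension between secure aggregation and robustness is raised in [6, §5.3]. Disjoint buckets are used to address it in [7], and overlapping ones in [8]. Our construction uses the known list-disjunct designs [9], [10]. Lower bounds for those designs show that *some* agents can be masked by a few bad ones. This is not enough for a statistical lower bound, because the server could disregard the masked agents. To our knowledge, Theorem 1 is the first statistical lower bound that captures the cost of arbitrary overlapping buckets.

• **Manipulation Attacks.** Local privacy and short messages amplify corruption when each user reports separately [11], [12]. Theorem 3 treats overlapping, dependent reports. It builds on the transport viewpoint of [12] and on a score-versus-information bound of the kind in [13]. Mutual information is used to measure leakage under secure aggregation in [14].

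• **Other Borrowed Ideas.** Our attack combines greedy set cover [15] with an idea from insider-trading models: an informed party can act so that its effect averages out under the observer's posterior [16]. The hard MDP and the variance bound follow [17]. Our algorithm uses recentering [18] and corrected local solves [19].

## II. Background and Problem Formulation

**MDP Model.** The MDP has finite spaces $\mathcal S,\mathcal A$, an unknown kernel $\mathcal P$, deterministic rewards $R\in[0,1]$, and discount factor $\gamma$. Write $V_Q(s)=\max_aQ(s,a)$. The optimal table solves $Q^*=R+\gamma\mathcal PV^*$ with $V^*=V_{Q^*}$. All norms are sup norms. We set
$$h=\frac1{1-\gamma},\qquad \Lambda=\frac{h^{3/2}}{\sqrt T}.$$

**Our Setting.** At each of $T$ time-steps, every agent draws an independent successor for every pair $(s,a)$.

A protocol fixes at most $P$ nonempty public *buckets* $\mathcal B_j\subseteq[M]$, which may overlap. After each time-step it may run any finite number of rounds. In a round, the server sends arbitrary messages and receives one *report* from each bucket. A report is any function of the members' samples so far, the server's messages, and a random seed independent of the samples. There is no other communication.

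The server's *view* consists of the reports and its own coins. From its view it computes an estimate $\hat Q$.

**Corruption Model.** Let $f=\varepsilon M$ be an integer with $1\le f<M/2$. The adversary corrupts at most $f$ agents and chooses the report of every bucket containing one of them. It knows the MDP, the protocol, and everything generated so far.

A *static* adversary picks its agents at the outset, possibly at random, independently of all samples and seeds. An *adaptive* adversary may pick them during the run.

The *error* of a protocol is the infimum of all $r$ such that $\|\hat Q-Q^*\|\le r$ with probability at least $9/10$, for every MDP on $(\mathcal S,\mathcal A,\gamma)$ and every adversary of the given type.

**Problem 1.** Find the smallest error achievable with $P$ buckets.

**Leakage.** An *epoch protocol* divides the time-steps into epochs of prescribed lengths. In epoch $k$, each bucket reports once, from a finite alphabet. It uses only its members' samples from that epoch, the server's earlier view, and a fresh seed. Let $Y_k$ be the list of uncorrupted reports, and let $X_{i,k}(s,a)$ be agent $i$'s samples at $(s,a)$ in that epoch. The *leakage* is
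$$\sum_k\ \sup\ \sum_{i=1}^M I\big(X_{i,k}(s,a);Y_k\big),$$
where the supremum is over earlier views, MDPs and pairs $(s,a)$. It is at most the total length of the reports in nats.

**Remark 1.** Singleton buckets give the usual federated model. `Robust Fed-Q` uses $8f+O(\log(|\mathcal S||\mathcal A|T/\delta))$ disjoint buckets at confidence $1-\delta$. A corrupted member who knows the other summands can set a bucket's sum at will, as our model assumes. Systems that validate inputs inside a bucket fall outside the model.

## III. Algorithm

**Structure of the Algorithm.** `Coded Fed-Q` forms $N$ disjoint *cells* of $m=\lfloor M/N\rfloor$ agents each, where $2f<N\le M$. In every epoch, each cell produces a table. The buckets deliver these tables with at most $F<N/2$ of them wrong.

• **Delivery.** In *direct mode*, each cell is a bucket, so $P=N$ and $F=f$.

In *coded mode*, we require $N>6f$ and set
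$$F=3f,\qquad P=\lceil24f\log(eN/f)\rceil.$$
Each bucket is a union of cells and reports the list of their tables. This list is still a sum over the members, since each member writes into its own cell's slot. Lemma 4 supplies the buckets and the decoder.

• **Aggregation.** The rule $\mathrm{Trim}$ acts entrywise. It discards the $F$ smallest and $F$ largest delivered values and averages the rest.

**Algorithm 1: `Coded Fed-Q`.** Set $K=\lceil\log_2(MT)\rceil$, $n=\lfloor T/(2K)\rfloor$, $\omega=1/(MT)$ and $Q_0=0$. Let $\lfloor\cdot\rfloor_\omega$ round down to the grid $\omega\mathbb Z$. For $k=0,\dots,K-1$:

1. The server broadcasts $V_k=\lfloor V_{Q_k}\rfloor_\omega$.
2. In an epoch of length $n$, each cell's table is the average of $V_k$ over its $mn$ successors of each pair. The server broadcasts the Trim $\tilde d_k$ of the delivered tables.
3. In another epoch of length $n$, one designated agent of each cell $c$ forms its empirical kernel $\hat{\mathcal P}_c$. The cell's table is the least fixed point $Q^c$ of
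$$\Phi_c(Q)=\big\lfloor R+\gamma\tilde d_k+\gamma\hat{\mathcal P}_c(V_Q-V_k)\big\rfloor_\omega .$$
4. The server sets $Q_{k+1}$ to the Trim of the delivered tables, clipped to $[0,h]$.

The output is $Q_K$. Malformed reports are replaced by a fixed valid report, so $\tilde d_k$ has entries in $[0,h]$. Hence $\Phi_c$ is a monotone self-map of the finite lattice of grid tables with entries in $[-h^2,h^2]$. Its least fixed point there exists by Tarski's theorem.

## IV. Main Results

Below, $c_0$ and $C_0$ are positive universal constants.

**Theorem 1 (Lower Bound for Arbitrary Buckets).** *Let $|\mathcal S|\ge2$, $\gamma\ge1/2$, $T\ge4h$ and $P>2f$. Against static adversaries, every protocol with at most $P$ buckets has error at least*
$$c_0\,\Lambda\left(\frac1{\sqrt M}+\varepsilon+\frac{\sqrt\varepsilon\,e^{-3P/f}}{\log M}\right).$$
*If the buckets are disjoint, the error is also at least $c_0\Lambda\sqrt{\varepsilon f/P}$.*

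**Theorem 2 (Upper Bound).** *Let $\delta\in(0,1)$, $L=\log(6M|\mathcal S||\mathcal A|K/\delta)$ and $T\ge2048h^2KL$. In either mode and against any adaptive adversary, Algorithm 1 satisfies*
$$\|Q_K-Q^*\|\le C_0\sqrt{KL}\;\Lambda\left(\frac1{\sqrt M}+\frac f{\sqrt{MN}}\right)$$
*with probability at least $1-\delta$. It is an epoch protocol with $2K$ rounds and leakage $O(N\log^2(MT))$.*

**Corollary 1.** *Under the conditions of Theorem 2, for every $P$ with $2f<P\le M$, some protocol with at most $P$ buckets achieves*
$$\|\hat Q-Q^*\|\le C_0\sqrt{KL}\;\Lambda\left(\frac1{\sqrt M}+\varepsilon+\sqrt\varepsilon\,e^{-P/(48f)}\right)$$
*with probability at least $1-\delta$.*

**Theorem 3 (Lower Bound from Leakage).** *Let $|\mathcal S|\ge2$, $\gamma\ge1/2$, $T\ge4h$ and $J>0$. Against adaptive adversaries, every epoch protocol with leakage at most $J$ has error at least*
$$c_0\,\Lambda\min\big\{1,\ \varepsilon\sqrt{M/J}\big\}.$$
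*This holds for any number of buckets, even if the server chooses new ones in every epoch.*

**Discussion.**

• **The Square Root Is Unavoidable.** If $f$ exceeds the logarithmic term in Remark 1, then `Robust Fed-Q` has $P=O(f)$, and Theorem 1 gives $\tilde\Omega(\sqrt\varepsilon\,\Lambda)$. Otherwise $\sqrt\varepsilon=\tilde O(M^{-1/2})$. In both cases, the dependence on $M$, $T$ and $\varepsilon$ in [1] is optimal for its number of buckets, up to logarithms.

• **Overlap Helps Exponentially.** With disjoint buckets, the corruption term decays as $(P/f)^{-1/2}$. With overlap, it decays as $e^{-\Theta(P/f)}$. For example, let $f=\sqrt M$, with $T$, $|\mathcal S|$ and $|\mathcal A|$ polynomial in $M$. Then $O(\sqrt M)$ buckets limit the sample speedup to $\tilde O(\sqrt M)$. A speedup of $\tilde\Omega(M)$ takes $\Theta(\sqrt M\log M)$ overlapping buckets, but $\tilde\Omega(M)$ disjoint ones.

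• **The Gain Costs Privacy.** Theorems 2 and 3 match, up to logarithms, at $J=\tilde\Theta(N)$. When $\varepsilon\ge M^{-1/2}$, an epoch protocol needs leakage $\tilde\Omega(1)$ per agent to reach the rate $\varepsilon$ against adaptive adversaries. Leakage $\tilde O(\varepsilon)$ per agent permits only the rate $\sqrt\varepsilon$.

## V. Analysis

The lower bounds use one family of MDPs. Distinguish states $0,1$ and an action $a_1$. The pair $(1,a_1)$ pays $1$, moves to $0$ with probability $\theta$, and otherwise stays. Every other pair pays $0$ and moves to $0$. Each agent's data then amount to $T$ independent $\mathrm{Ber}(\theta)$ bits.

For $\eta\in(0,1]$, put
$$\theta_0=\frac1{4h},\qquad\Delta=\eta\sqrt{\theta_0/T},\qquad\theta_1=\theta_0+\Delta .$$
Under the hypotheses of Theorems 1 and 3, we have $T\theta_0\ge1$ and $\theta_1\le2\theta_0\le1/4$.

**Lemma 1 (Reduction to Testing).** *Suppose there are adversaries under $\theta_0$ and $\theta_1$ for which the server's views are within total variation $3/4$. Then the error is at least $\eta\Lambda/18$.*

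*Proof.* We have $Q^*(1,a_1)=1/(1-\gamma+\gamma\theta)$. On $[\theta_0,\theta_1]$, its derivative has magnitude at least $2h^2/9$. The two values therefore differ by at least $2h^2\Delta/9=\eta\Lambda/9$. An error below half this gap gives a test that is correct with probability $9/10$ under each hypothesis. This forces total variation at least $4/5$. ∎

If the adversary controls every bucket containing an agent, it can rewrite that agent's data without corrupting the agent. The next lemma gives *every* agent a chance of being hidden in this way, with limited dependence between agents.

**Lemma 2 (Hiding Every Agent).** *Let $D=2P/f$. For any family of at most $P$ buckets, there are jointly distributed random sets $C,W\subseteq[M]$ such that:*

1. *Every bucket that meets $W$ also meets $C$, and $\mathbb E|C|\le5f/8$.*
2. *$\mathbb P(i\in W)\ge e^{-D}$ for every agent $i$.*
3. *For every $i$, one can couple $W$ with a set $W'$, distributed as $W$ conditioned on $i\in W$, so that $W\subseteq W'$ and $|W'\setminus W|\le8D^2/\varepsilon$.*

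*Proof.* Start with all buckets unmarked. At step $\ell$, choose an agent $i_\ell$ that lies in the largest number $d_\ell$ of unmarked buckets. Mark those buckets, and let $U_\ell$ be their union. Continue until all buckets are marked, so that $\sum_\ell d_\ell\le P$.

Fix an agent $i$. List the steps with $i\in U_\ell$ in reverse order, as $\ell_1>\ell_2>\cdots$. Just before step $\ell_r$, agent $i$ lies in at least $r$ unmarked buckets. The greedy rule therefore gives
$$d_{\ell_r}\ge r.\tag{1}$$

Call a step *late* if $d_\ell<D$. By (1), each agent belongs to $U_\ell$ for fewer than $D$ late steps. The late sets thus have total size at most $MD$, so at most $f/8$ of them are larger than $8D/\varepsilon$.

Now activate the steps independently. A late step with $|U_\ell|\le8D/\varepsilon$ is active with probability $d_\ell/D$. Every other step is always active. Define
$$C=\{i_\ell:\ell\text{ active}\},\qquad W=[M]\setminus\bigcup_{\ell\text{ inactive}}U_\ell .$$

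A bucket meeting $W$ was marked at an active step, so it meets $C$. Also, $\mathbb E|C|\le P/D+f/8=5f/8$. This proves the first claim.

Step $\ell$ is active with probability at least $\min\{1,d_\ell/D\}$. With $j=\lfloor D\rfloor$, inequality (1) gives
$$\mathbb P(i\in W)\ge\prod_{r\ge1}\min\{1,r/D\}=\frac{j!}{D^j}\ge e^{-D}.$$

Finally, conditioning on $i\in W$ forces the steps $\ell_r$ to be active and leaves the others unchanged. Obtain $W'$ by switching those steps on. Fewer than $D$ of them were inactive, and each adds at most $8D/\varepsilon$ agents. ∎

Shifting the hidden agents' data by a fixed amount could leave a detectable pattern. Instead, we make each shift inversely proportional to the posterior probability that the agent is hidden. The main task is to keep all these posteriors away from zero.

**Lemma 3 (Online Forgery).** *Let $W\subseteq[M]$ be a random set, independent of the data, with $\mathbb P(i\in W)\ge\pi>0$ for all $i$. Suppose it has the coupling property of Lemma 2 with $|W'\setminus W|\le w$, where $w\ge1$. Set*
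$$\lambda=\log(16M),\qquad\eta=\frac{\pi}{4e\lambda\sqrt w}.$$
*There is an online rule that changes only the bits of agents in $W$ and turns independent $\mathrm{Ber}(\theta_0)$ bits into an array $Z$. Averaged over $W$, the law of $Z$ is within total variation $1/8$ of that of independent $\mathrm{Ber}(\theta_1)$ bits.*

*Proof.* Number the $MT$ bits in order of time, breaking ties by agent. Let $i(j)$ be the owner of bit $j$, and put $\pi_*=\pi/e$.

*The rule.* We define the joint law of $(W,Z_1,Z_2,\dots)$ recursively. Write
$$\pi_i(j)=\mathbb P(i\in W\mid Z_1,\dots,Z_j),\qquad u_j=\frac{\Delta}{\max\{\pi_{i(j)}(j-1),\ \pi_*\}}.$$
If $i(j)\notin W$, let $Z_j$ be the true bit. Otherwise draw $Z_j\sim\mathrm{Ber}(\theta_0+u_j)$.

The shift $u_j$ is a function of $Z_1,\dots,Z_{j-1}$ alone, and
$$\frac{u_j}{\theta_0}\le\frac{\eta}{\pi_*\sqrt{T\theta_0}}\le\frac1{4\lambda}.\tag{2}$$
So the rule is well defined, and every array has positive probability given $W$.

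Averaging over $W$ gives
$$\mathbb P(Z_j=1\mid Z_1,\dots,Z_{j-1})=\theta_0+\pi_{i(j)}(j-1)\,u_j.$$
This equals $\theta_1$ exactly whenever $\pi_{i(j)}(j-1)\ge\pi_*$. We can therefore couple $Z$ with independent $\mathrm{Ber}(\theta_1)$ bits so that they agree unless some $\pi_i(j)$ falls below $\pi_*$.

*The posteriors stay large.* Fix $i$. The sequence $\pi_i(j)$ is a positive martingale. Hence, with $\Gamma_j=\pi_i(0)/\pi_i(j)$, the sequence $\Gamma_j^\lambda$ is a submartingale. Since $\pi_i(j)<\pi_*$ implies $\Gamma_j>e$, Doob's inequality gives
$$\mathbb P\Big(\min_j\pi_i(j)<\pi_*\Big)\le e^{-\lambda}\,\mathbb E\,\Gamma_{MT}^\lambda.\tag{3}$$

Let $p_W$ be the law of $Z$ given $W$. Put $p=\mathbb Ep_W$ and $p'=\mathbb Ep_{W'}$, using the coupling for agent $i$. Bayes' rule gives $\Gamma_{MT}=p(Z)/p'(Z)$. The function $(x,y)\mapsto x^{1+\lambda}y^{-\lambda}$ is jointly convex, so
$$\mathbb E\,\Gamma_{MT}^\lambda=\sum_z\frac{p(z)^{1+\lambda}}{p'(z)^\lambda}\le\mathbb E\sum_z\frac{p_W(z)^{1+\lambda}}{p_{W'}(z)^\lambda}.\tag{4}$$

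Fix $W,W'$, factor both laws into conditional probabilities, and sum out the bits from last to first. A bit whose owner is outside $W'\setminus W$ has the same conditional law under both, so it contributes a factor of $1$. Each of the at most $wT$ remaining bits contributes
$$\theta_0\Big(1+\frac{u_j}{\theta_0}\Big)^{-\lambda}+(1-\theta_0)\Big(1-\frac{u_j}{1-\theta_0}\Big)^{-\lambda}.$$

For $|x|\le1/(4\lambda)$, Taylor's theorem gives $(1+x)^{-\lambda}\le1-\lambda x+3\lambda^2x^2$. Here we used $\lambda\ge1$ and $(1-\frac1{4\lambda})^{-\lambda-2}\le(4/3)^3<3$. By (2), this bound applies to both terms, and their linear parts cancel. Whatever the earlier bits are, the factor is at most
$$1+\frac{3\lambda^2u_j^2}{\theta_0(1-\theta_0)}\le\exp\Big(\frac{4\lambda^2\eta^2}{\pi_*^2T}\Big)=\exp\Big(\frac1{4wT}\Big).$$

Thus (4) is at most $e^{1/4}$. Summing (3) over the agents gives $Me^{1/4-\lambda}<1/8$. ∎

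**Proof of Theorem 1.** It suffices to prove each term separately.

*The exponential term.* Apply Lemma 3 to the set $W$ of Lemma 2, with $\pi=e^{-D}$ and $w=8D^2/\varepsilon$. Since $D=2P/f\le e^{P/f}$, this gives
$$\eta\ge\frac{\sqrt\varepsilon\,e^{-3P/f}}{31\log(16M)}.$$

Under $\theta_1$, the adversary does nothing. Under $\theta_0$, it draws $(C,W)$ before the run. If $|C|>f$, which has probability at most $5/8$, it does nothing. Otherwise it corrupts $C$, generates $Z$ online, and makes every bucket meeting $W$ report as if the data were $Z$. It controls these buckets by Lemma 2.

Every other bucket reports honestly, and its members' true data agree with $Z$. By induction on the rounds, the server's view is exactly its view in an uncorrupted run on $Z$. The two views are therefore within total variation $5/8+1/8=3/4$, and Lemma 1 applies.

*The statistical term.* The KL divergence of one agent's data under $\theta_1$ from its data under $\theta_0$ is at most $T\Delta^2/(\theta_0(1-\theta_0))\le2\eta^2$. By Pinsker's inequality, the two laws for $r$ agents are within total variation $\eta\sqrt r$. Take $r=M$ and $\eta=1/(2\sqrt M)$.

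*Disjoint buckets.* Let $\mu_0,\mu_1$ be the two laws of the data in bucket $j$, at total variation $\tau_j\le\eta\sqrt{|\mathcal B_j|}$. For each $b\in\{0,1\}$, there is a law $\nu_b$ with
$$\frac{\max\{\mu_0,\mu_1\}}{1+\tau_j}=\frac{\mu_b+\tau_j\nu_b}{1+\tau_j}.$$
Under $\theta_b$, independently for each bucket, corrupt one member with probability $\tau_j/(1+\tau_j)$. Run that bucket on data drawn in advance from $\nu_b$. The resulting views have the same law.

Take $\eta=f/(4\sqrt{MP})$. The expected number of corruptions is at most $\sum_j\tau_j\le\eta\sqrt{MP}=f/4$. Abandoning the attack when it exceeds the budget changes each view's law by at most $1/4$, so Lemma 1 applies.

*The term $\varepsilon$.* Use the last attack with the partition into singletons and $\eta=\varepsilon/4$. It replaces only the corrupted agents' own data, so it works against any buckets. ∎

We turn to the upper bound. The next lemma is the usual random construction of a list-disjunct design.

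**Lemma 4 (Coded Delivery).** *If $N>6f$, then $P=\lceil24f\log(eN/f)\rceil$ buckets suffice to deliver all but at most $3f$ of the cell tables correctly.*

*Proof.* Put each cell in each bucket independently with probability $q$, where $(1-q)^f=2/3$. Let $U,U'$ be disjoint sets of $2f$ and $f$ cells. A given bucket avoids $U$ and meets $U'$ with probability $4/27$.

There are at most $(eN/f)^{3f}$ such pairs, and $(eN/f)^{3f}e^{-4P/27}<1$. So some design has such a bucket for every pair. In this design, for any set of at most $2f$ cells, all but at most $3f$ cells lie in a bucket avoiding that set. Discard any empty buckets.

The decoder searches for a set $E'$ of at most $f$ cells, together with a list of valid tables that explains the reports of all buckets avoiding $E'$. A solution exists: take the true tables and the set $E$ of cells containing corrupted agents. Any solution is correct on every cell that lies in a bucket avoiding $E\cup E'$. ∎

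**Lemma 5 (Trimming).** *Let $z_1,\dots,z_N$ have average $\bar z$ and satisfy $|z_c-\mu|\le t$. If $\tilde z$ differs from $z$ in at most $F<N/2$ places, then*
$$|\mathrm{Trim}(\tilde z)-\mu|\le\min\{t,\ 2|\bar z-\mu|+4Ft/N\}.$$

*Proof.* The order statistics satisfy $z_{(j-F)}\le\tilde z_{(j)}\le z_{(j+F)}$ for $F<j\le N-F$. So the output lies between two averages of $N-2F$ true values. This gives the first bound, which implies the second when $N<4F$. When $N\ge4F$, each such average is within $(N|\bar z-\mu|+2Ft)/(N-2F)$ of $\mu$, and $N-2F\ge N/2$. ∎

Let $\sigma(V)(s,a)$ be the standard deviation of $V(s')$ for $s'\sim\mathcal P(\cdot\mid s,a)$.

**Lemma 6 (Variance-Sensitive Perturbation).** *Let $0<\alpha\le1/(2\sqrt h)$ and $\beta\ge0$. Suppose $|\xi|\le\alpha\sigma(V^*)+\beta$ entrywise. Then the solution of $Q^\dagger=R+\gamma\xi+\gamma\mathcal PV_{Q^\dagger}$ satisfies*
$$\|Q^\dagger-Q^*\|\le b:=3\alpha h^{3/2}+\beta h.$$

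*Proof.* Put $\kappa=\alpha/\sqrt h\le1/(2h)$, $g(x)=b-\kappa x^2$ and $\sigma=\sigma(V^*)$. Both maps $x\mapsto x\pm g(x)$ are nondecreasing on $[0,h]$. Hence the tables $Q^\pm=Q^*\pm g(Q^*)$ satisfy $V_{Q^\pm}=V^*\pm g(V^*)$.

Since $\gamma\mathcal PV^*=Q^*-R$,
$$\gamma\mathcal P\big[(V^*)^2\big]\ge\gamma\sigma^2+(Q^*-R)^2\ge\gamma\sigma^2+(Q^*)^2-2h.$$
Combining this with $\alpha\sigma-\kappa\sigma^2\le\alpha^2/(4\kappa)$ gives
$$\gamma|\xi|+\gamma\mathcal Pg(V^*)\le g(Q^*)-\frac bh+\frac{\alpha^2}{4\kappa}+2\kappa h+\beta\le g(Q^*).$$
So the perturbed Bellman operator maps $Q^+$ below $Q^+$ and $Q^-$ above $Q^-$. It is a monotone contraction, so $Q^-\le Q^\dagger\le Q^+$. The claim follows from $g\le b$. ∎

**Proof of Theorem 2.** Put $e_k=\|Q_k-Q^*\|$, $r=e_k+\omega$ and $\rho=\sqrt{2L/n}$. Then $\|V_k-V^*\|\le r$. The assumption on $T$ gives $n\ge T/(4K)\ge512h^2L$, so $\rho h\le1/16$.

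Each concentration bound below concerns uncorrupted tables and is applied conditionally on everything before the epoch. Each fails with probability at most $2e^{-L}$. There are at most $3M|\mathcal S||\mathcal A|K$ of them, so all hold with probability at least $1-\delta$.

*First epoch.* By Bernstein's inequality, the average of $V_k$ over $\ell\ge hL$ successors is within $\sqrt{2L/\ell}\,(\sigma(V_k)+\sqrt h)$ of $\mathcal PV_k$. Apply this to each cell and to all cells together. Lemma 5 and $\sigma(V_k)\le\sigma(V^*)+r$ give
$$|\tilde d_k-\mathcal PV_k|\le\alpha\big(\sigma(V^*)+r+\sqrt h\big),\qquad\alpha:=\rho\Big(\frac2{\sqrt{Nm}}+\frac{4F}{N\sqrt m}\Big)\le\frac1{4h}.$$
Let $Q^\dagger$ solve $Q=R+\gamma\tilde d_k+\gamma\mathcal P(V_Q-V_k)$. By Lemma 6,
$$\|Q^\dagger-Q^*\|\le b:=4\alpha h^{3/2}+r/4.$$

*Second epoch.* The vector $V_{Q^\dagger}-V_k$ is fixed before this epoch and has norm at most $b+r$. Hoeffding's inequality gives
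$$\|(\hat{\mathcal P}_c-\mathcal P)(V_{Q^\dagger}-V_k)\|\le\rho(b+r).$$
Subtracting the two fixed-point equations,
$$\|Q^c-Q^\dagger\|\le\gamma\|Q^c-Q^\dagger\|+\rho(b+r)+\omega.$$
Thus every $Q^c$ is within $(b+r)/16+h\omega$ of $Q^\dagger$. By Lemma 5, so is the Trim of the delivered tables. Clipping cannot increase the distance to $Q^*$, so
$$e_{k+1}\le b+\frac{b+r}{16}+h\omega\le\frac{e_k}2+5\alpha h^{3/2}+2h\omega.$$

Iterating gives $e_K\le10\alpha h^{3/2}+5h/(MT)$. Since $Nm\ge M/2$ and $F\le3f$, we have $\alpha\le\rho\,(3/\sqrt M+18f/\sqrt{MN})$. The error bound follows.

*Leakage.* Fix an epoch and a pair $x$. Let $X(x)$ be all agents' samples at $x$, and let $X(-x)$ be their other samples. By independence,
$$\sum_iI(X_i(x);Y)\le I(X(x);Y)\le H(Y\mid X(-x)).$$
We claim that $X(-x)$ and the $N$ table entries at $x$ determine all the tables, and hence $Y$. This is immediate in the first epoch.

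In the second epoch, freeze coordinate $x$ at $Q^c(x)$, and let $Q'$ be the least solution of the other fixed-point equations. Then $Q'\le Q^c$, so monotonicity gives $\Phi_c(Q')\le Q'$. Tarski's theorem gives $Q^c\le Q'$. Hence $Q^c=Q'$, which proves the claim.

Each entry takes at most $(MT)^{O(1)}$ values. So each of the $2K$ epochs leaks $O(N\log(MT))$ nats. ∎

**Proof of Corollary 1.** If $P<100f$, use direct mode with $N=2f+1$, for which $f/\sqrt{MN}\le\sqrt\varepsilon$. Otherwise use coded mode with
$$N=\min\{M,\lfloor fe^{P/(24f)-1}\rfloor\}>6f.$$
This needs at most $P$ buckets and gives $f/\sqrt{MN}\le\varepsilon+\sqrt{2e\varepsilon}\,e^{-P/(48f)}$. ∎

For Theorem 3, fix an epoch of length $n_k$ and an earlier view. For two lists of reports $y,y'$, let $d(y,y')$ be the smallest size of a set of agents meeting every bucket on which they differ. This is a metric, and $d(y,y')$ corruptions suffice to turn $y$ into $y'$. Let $J_k$ be this epoch's term in the leakage.

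**Lemma 7 (Cost of Moving the Reports).** *For every $t\in(0,1]$, the uncorrupted reports $Y^0$ under $\theta_0$ and $Y^1$ under $\theta_1$ can be coupled so that*
$$\mathbb E\,d(Y^0,Y^1)\le\frac{2\Delta}{\theta_0}\Big(\frac{J_k}t+2tMn_k\theta_0\Big).$$

*Proof.* By Kantorovich duality, it suffices to bound $|\mathbb E_{\theta_1}\varphi(Y)-\mathbb E_{\theta_0}\varphi(Y)|$ for every $\varphi$ that is $1$-Lipschitz under $d$.

Let $X_i$ be agent $i$'s bits in this epoch, and let $S_i$ be their sum minus $n_k\theta$. Then
$$\frac{d}{d\theta}\mathbb E_\theta\varphi(Y)=\frac1{\theta(1-\theta)}\sum_i\mathbb E_\theta[S_i\,\varphi(Y)].$$

Let $\varphi_i(y)$ be the minimum of $\varphi$ over all lists that agree with $y$ on the buckets not containing $i$. Then $G_i=\varphi-\varphi_i$ takes values in $[0,1]$. Moreover, $\varphi_i(Y)$ is independent of $X_i$, so we may replace $\varphi$ by $G_i$ in the $i$th summand.

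For $|v|\le1$, we have $\log\mathbb Ee^{vS_i}\le n_k\theta(e^v-1-v)\le n_k\theta v^2$. Apply the Donsker–Varadhan inequality to the joint law of $(X_i,Y)$ and the product of its marginals. It gives
$$t\,\big|\mathbb E_\theta[S_iG_i(Y)]\big|\le I_\theta(X_i;Y)+t^2n_k\theta.$$
Sum over $i$ and integrate over $[\theta_0,\theta_1]$, using $\theta\le2\theta_0$ and $\theta(1-\theta)\ge\theta_0/2$. ∎

**Proof of Theorem 3.** If $J>M$, use the attack for the term $\varepsilon$ in Theorem 1. It also works when the buckets change.

Otherwise, set
$$t=\sqrt{J/(MT\theta_0)}\le1,\qquad\eta=\min\big\{1,\ f/(12\sqrt{MJ})\big\}.$$
Under $\theta_0$, in each epoch, the adversary computes the uncorrupted reports $Y^0$. It draws $Y^1$ given $Y^0$ from the coupling of Lemma 7. It then corrupts at most $d(Y^0,Y^1)$ further agents and presents $Y^1$.

Without a budget, this produces exactly the uncorrupted view under $\theta_1$. The expected total number of corruptions is at most
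$$\frac{2\Delta}{\theta_0}\Big(\frac Jt+2tMT\theta_0\Big)=6\eta\sqrt{MJ}\le\frac f2.$$
By Markov's inequality, stopping before the budget is exceeded changes the view's law by at most $1/2$. Lemma 1 completes the proof. ∎

## VI. Conclusion

The $\sqrt\varepsilon$ term of `Robust Fed-Q` is optimal, up to logarithms, among all protocols with that many fixed buckets. Additional overlapping buckets reduce it exponentially until it reaches $\varepsilon$. For epoch protocols under adaptive corruption, this reduction has a matching cost in leakage.

Several questions remain open. The constant in the exponent lies between $1/48$ and $3$. Our upper bound needs $T\ge\tilde\Omega((1-\gamma)^{-2})$, and its coded-mode decoder uses exhaustive search. Theorem 1 does not cover secret or changing buckets, and Theorem 3 does not cover protocols that reuse samples across epochs.

## References

[1] S. Maity and A. Mitra, "Robust federated Q-learning with almost no communication," arXiv:2609.20174, 2026.

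[2] S. Maity and A. Mitra, "Learning from unreliable trajectories: Adversarially-robust federated Q-learning," arXiv:2610.06918, 2026.

[3] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," ICML, 2018.

[4] Y. Chen, X. Zhang, K. Zhang, M. Wang, and X. Zhu, "Byzantine-robust online and offline distributed reinforcement learning," arXiv:2206.00165, 2022.

[5] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Annals of Statistics*, 2018.

[6] P. Kairouz et al., "Advances and open problems in federated learning," arXiv:1912.04977, 2019.

[7] B. Zhu et al., "Byzantine-robust federated learning with optimal statistical rates and privacy guarantees," arXiv:2205.11765, 2022.

[8] M. Xhemrishi, J. Östman, A. Wachter-Zeh, and A. Graell i Amat, "FedGT: Identification of malicious clients in federated learning with secure aggregation," arXiv:2305.05506, 2023.

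[9] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM Journal on Computing*, 2005.

[10] P. Indyk, H. Q. Ngo, and A. Rudra, "Efficiently decodable non-adaptive group testing," SODA, 2010.

[11] A. Cheu, A. Smith, and J. Ullman, "Manipulation attacks in local differential privacy," arXiv:1909.09630, 2019.

[12] J. Acharya, Z. Sun, and H. Zhang, "Robust testing and estimation under manipulation attacks," arXiv:2104.10740, 2021.

[13] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," ISIT, 2021.

[14] A. R. Elkordy et al., "How much privacy does federated learning with secure aggregation guarantee?" PoPETs, 2023.

[15] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Mathematics*, 1975.

[16] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, 1985; K. Back and S. Baruch, "Information in securities markets: Kyle meets Glosten and Milgrom," *Econometrica*, 2004.

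[17] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, 2013.

[18] M. J. Wainwright, "Variance-reduced Q-learning is minimax optimal," arXiv preprint, 2019.

[19] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," ICML, 2014.
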